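# On Principal Component Analysis Algorithms with Incomplete Deflation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Oja–Sanger and Xu algorithms for principal component analysis (PCA) contain a deflation weight $\gamma$, customarily at least one. We determine what they compute for $0<\gamma<1$. From almost every start, and with any number of columns, the Oja–Sanger algorithm solves the bit allocation problem of transform coding, and PCA is the special case in which no eigenvector is selected twice. A single run traces the Gaussian distortion-rate function to within a factor $1+O(\gamma^2)$, in every dimension. The estimation errors pass between columns through all-pass filters. This gives the asymptotic mean square errors (AMSE's) in closed form, and shows that they stay bounded even where the stability margin tends to zero. For small $\gamma$ and many columns, the costlier algorithm of Xu has exponentially many stable equilibria, none of which gives an optimal allocation.**

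***Index Terms*— Bit allocation, deflation, PCA algorithms, reverse water-filling, stochastic approximation.**

## I. Introduction

We consider two online algorithms which receive matrices $A_k\in\Re^{d\times d}$ with asymptotic mean $A$ and update a matrix $W_k\in\Re^{d\times p}$. The algorithm of Oja and Karhunen [12] and Sanger [16] is

$$W_{k+1}=W_k+\eta_k\big(A_kW_k-W_k\mathrm{UT}_\gamma[W_k^TA_kW_k]\big),\tag{1}$$

and that of Xu [17] is

$$W_{k+1}=W_k+\eta_k\big(2A_kW_k-W_k\mathrm{UT}_\gamma[W_k^TA_kW_k]-A_kW_k\mathrm{UT}_\gamma[W_k^TW_k]\big).\tag{2}$$

The operator $\mathrm{UT}_\gamma$ returns the diagonal of its argument plus $\gamma$ times the strictly upper triangular part.

Chatterjee, Roychowdhury, and Chong [1] compared the algorithms for $\gamma\ge1$, where both are PCA algorithms, and concluded that lowering $\gamma$ to one reduces the AMSE. This suggests the question: "what do the algorithms compute if $\gamma$ is lowered further?" The eigenvalues in [1, eq. (17)] show that the PCA solution eventually becomes unstable, but they do not show what replaces it.

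We obtain the following answers: 1) algorithm (1) sorts the numbers $(1-\gamma)^m\lambda_j$, where the $\lambda_j$ are the eigenvalues of $A$, and assigns one column to each of the $p$ largest, even if $p>d$; 2) this assignment is an optimal bit allocation, and $\gamma W_kW_k^T$ learns the reverse water-filling filter to within $\gamma$; 3) algorithm (2) performs PCA over a wider range of $\gamma$, but misses the optimal allocation for small $\gamma$; and 4) the relative AMSE's of algorithm (1) are bounded uniformly in $p$ and $\gamma$.

The closest convergence and variance results known to us concern orthogonal limits. Gao, Li, and Lu [5] proved almost global convergence for a deterministic iteration that corresponds to (1) with $\gamma=1$ and $A_k=A$. We follow their column-by-column strategy, but allow noisy data, repeated eigenvalues, and dependent columns. Delmas and Alberge [3] computed asymptotic covariances of neural PCA algorithms at their orthonormal limits.

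In other networks, Leen [10] found bifurcations to mixtures of eigenvectors, and Pehlevan and Chklovskii [13] designed a rule that soft-thresholds eigenvalues at a prescribed level. Greedy allocation for a known covariance is classical [4], [6], and also arises in sequential measurement [11]. Our contribution is to show that the unmodified algorithm (1) carries it out from samples, and to find its accuracy.

Section II gives the assumptions and two preliminary results. Section III determines the limits, and Section IV the AMSE's. Section V gives an example, and Section VI concludes.

## II. Background and Definitions

Throughout, $0<\gamma<1$ and $q=1-\gamma$. The matrix $A$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_d>0$ and orthonormal eigenvectors $\phi_1,\dots,\phi_d$. Matrix norms are spectral norms unless stated otherwise.

Arrange the numbers $q^m\lambda_j$ $(m\ge0,\ 1\le j\le d)$ as $\mu_1\ge\mu_2\ge\cdots$, breaking ties arbitrarily. Let $j(i)$ be the index $j$ that produces $\mu_i$, and put

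$$n_l(i)=\#\{h\le i:j(h)=l\},\qquad r_l(i)=q^{n_l(i)},\qquad \rho_l=r_l(p)\lambda_l .$$

By construction,

$$\rho_l\le\mu_p\ \text{ for all } l,\qquad \rho_l\ge q\mu_p\ \text{ if } n_l(p)\ge1.\tag{3}$$

For $W=[\mathbf w^1\cdots\mathbf w^p]$, define

$$\mathbf z^i=A^{1/2}\mathbf w^i,\qquad M_i=A-\gamma\sum_{h\le i}\mathbf z^h\mathbf z^{hT}.$$

We call $W$ a *greedy frame* if each $\mathbf z^i$ is a leading eigenvector of $M_{i-1}$ with $\|\mathbf z^i\|^2=\lambda_{\max}(M_{i-1})$. These frames form a compact set $\mathcal G_p$. Each column of a greedy frame multiplies one copy of the largest eigenvalue by $q$. Hence $\|\mathbf z^i\|^2=\mu_i$, and $M_i$ has the eigenvalues $r_l(i)\lambda_l$.

We say that there are *no ties* if $\mu_1>\cdots>\mu_{p+1}$. For distinct eigenvalues, this excludes only finitely many $\gamma$. With no ties, $\mathcal G_p$ consists of the $2^p$ matrices with

$$\mathbf w^i=\pm\sqrt{\mu_i/\lambda_{j(i)}}\;\phi_{j(i)}.\tag{4}$$

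Fix $c\ge2/\gamma$. We use the following assumptions.

*Assumption (A1):* Each $A_k$ is symmetric and nonnegative definite, with $\operatorname{tr}A_k\le L$.

*Assumption (A2):* The gains decrease to zero, $\sum_k\eta_k=\infty$, and $\eta_0\le1/(3cpL)$.

Let $k_0=0$, and let $k_{n+1}$ be the first index with $\sum_{k_n\le k<k_{n+1}}\eta_k\ge1$. The indices in this sum form *block* $n$.

*Assumption (A3):* $\displaystyle\max_{k_n\le m<k_{n+1}}\Big\|\sum_{k=k_n}^m\eta_k(A_k-A)\Big\|\to0$ as $n\to\infty$.

This is the averaging condition of Kushner and Clark [8]. It holds with probability one (w.p. 1) if, as in [1], $E[A_k\mid A_0,\dots,A_{k-1}]\to A$ and $\sum\eta_k^r<\infty$ for some $r$. Indeed, by the maximal Azuma–Hoeffding inequality, the martingale part of the sum exceeds $\varepsilon$ in block $n$ with probability $O(\exp(-C_\varepsilon/\eta_{k_n}))$, which is summable.

*Proposition (P1):* Under A1 and A2, if $\|W_0\|^2\le c$, then algorithm (1) has $\|W_k\|^2\le c$ for all $k$.

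*Proof:* Suppose that $W=W_k$ satisfies the bound. Put $\eta=\eta_k$, $B=W^TA_kW$, $U=\mathrm{UT}_\gamma[B]$, and let $D$ be the diagonal part of $B$. Then

$$W_{k+1}=W(I-\eta U)+\eta A_kW,\qquad U+U^T=\gamma B+(2-\gamma)D.$$

For a unit vector $\mathbf v$, using $c\gamma\ge2$,

$$\begin{aligned}\|W_{k+1}\mathbf v\|^2&\le c\|(I-\eta U)\mathbf v\|^2+2\eta\,\mathbf v^TB(I-\eta U)\mathbf v+\eta^2L\,\mathbf v^TB\mathbf v\\&\le c-c\eta\,\mathbf v^TD\mathbf v+\eta^2\big(c\|U\mathbf v\|^2+2\|B\mathbf v\|\|U\mathbf v\|+L\,\mathbf v^TB\mathbf v\big).\end{aligned}$$

Let $t=\sum_i\sqrt{B_{ii}}\,|v_i|$, so that $\mathbf v^TB\mathbf v\le t^2\le p\,\mathbf v^TD\mathbf v$. Since $|U_{hi}|\le|B_{hi}|\le\sqrt{B_{hh}B_{ii}}$ and $\operatorname{tr}B\le cL$, both $\|U\mathbf v\|^2$ and $\|B\mathbf v\|^2$ are at most $cLt^2$. The last term above is therefore at most $\eta^2(c+1)^2pL\,\mathbf v^TD\mathbf v$. By A2 and $c\ge2$, this is at most $c\eta\,\mathbf v^TD\mathbf v$. □

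We also need a uniform version of the usual approximation by an ordinary differential equation (ODE) [8].

*Proposition (P2):* Let $f(x,a)$ be polynomial in $x$ and linear in $a$. Let $a_k$ and $\bar a_n$ be bounded, and suppose that the partial sums of $\eta_k(a_k-\bar a_n)$ within block $n$ tend uniformly to zero. Consider solutions of $\dot x=f(x,\bar a_n)$ that stay in a fixed ball for $0\le t\le2$. Then the iterates $x_{k+1}=x_k+\eta_kf(x_k,a_k)$ with $x_{k_n}=x(0)$ satisfy

$$\max_{k_n\le m\le k_{n+1}}\Big\|x_m-x\Big(\sum_{k_n\le k<m}\eta_k\Big)\Big\|\to0,$$

uniformly over these solutions.

*Proof:* Let $\bar x_m$ be the sampled solution. Its total variation over a block is uniformly bounded. Summation by parts therefore gives $\bar x_m=x(0)+\sum_{k_n\le k<m}\eta_kf(\bar x_k,a_k)+o(1)$. Until the error exceeds one, we have $\|x_m-\bar x_m\|\le o(1)+C\sum_{k_n\le k<m}\eta_k\|x_k-\bar x_k\|$. Gronwall's inequality completes the proof. □

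## III. Comparison of the Limits

*Outline of Approach and Summary of Results:* We write each column of algorithm (1) as a perturbed power iteration, and show that the starts which miss the leading eigenspace form a null set. We then identify the limit as a bit allocation. Finally, we classify the stable equilibria of algorithm (2).

*Theorem 1:* Fix $p\ge1$ and sequences satisfying A1–A3. For Lebesgue almost every $W_0$ with $\|W_0\|^2\le c$, algorithm (1) satisfies $\operatorname{dist}(W_k,\mathcal G_p)\to0$. In particular, $\mathbf w_k^{iT}A\mathbf w_k^i\to\mu_i$. If there are no ties, $W_k$ converges to one of the matrices (4).

By Fubini's theorem, the conclusion holds w.p. 1 for random data satisfying A1 and A3, if $W_0$ is independent of the data and has a density on this ball. For distinct eigenvalues and $2\le p\le d$, algorithm (1) thus performs PCA if $\gamma>1-\lambda_p/\lambda_1$. It fails to do so if $\gamma<1-\lambda_p/\lambda_1$, since then $\mu_p>\lambda_p$.

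Some exceptional starts are unavoidable. The relation $\mathbf w^2=\sqrt q\,\mathbf w^1$ is preserved by (1) for every sample. For the same reason, theorems in which noise drives the iterates away from unstable points [15] do not apply.

Recall [2, Sec. 10.3] that a Gaussian vector with covariance $A$ has the distortion-rate function

$$\mathcal D(R)=\min\Big\{\sum_jD_j:\ 0<D_j\le\lambda_j,\ \tfrac12\sum_j\ln(\lambda_j/D_j)=R\Big\}.\tag{5}$$

The minimizer is $D_j=\min(\lambda_j,\theta)$ for a water level $\theta$. The optimal test channel applies the filter $(I-\theta A^{-1})_+$ and adds independent noise. Here $(\cdot)_+$ replaces negative eigenvalues by zero.

*Theorem 2:* Let $W\in\mathcal G_p$, let $R=\frac p2\ln(1/q)$, and let $\theta$ be the water level at rate $R$. Then

$$\operatorname{tr}M_p=\min\Big\{\sum_jq^{n_j}\lambda_j:\ n_j\in\{0,1,2,\dots\},\ \sum_jn_j=p\Big\},\tag{6}$$

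$$\mathcal D(R)\le\operatorname{tr}M_p\le e^{(\ln q)^2/8}\,\mathcal D(R),\tag{7}$$

$$\big\|\gamma WW^T-(I-\theta A^{-1})_+\big\|\le\gamma.\tag{8}$$

Each column thus carries $\frac12\log_2(1/q)$ bits. For $\gamma=3/4$, (6) is the standard integer bit allocation problem [6]. The first $i$ columns also form a greedy frame, so one run serves all the rates $\frac i2\ln(1/q)$, $i\le p$. The distortions can be read from the output powers, since $\operatorname{tr}M_i=\operatorname{tr}A-\gamma\sum_{h\le i}\mathbf w^{hT}A\mathbf w^h$.

For algorithm (2), call a word $(j_1,\dots,j_p)$ *admissible* if at each position $i$, with $j=j_i$ and $r_l=q^{\#\{h<i:\,j_h=l\}}$,

$$r_j(\lambda_j+\lambda_l)>2r_l\lambda_l\qquad\text{for all } l\ne j.\tag{9}$$

We call an equilibrium *stable* if all eigenvalues of its Jacobian have negative real parts.

*Theorem 3:* Let $d\ge2$ and $\lambda_1>\cdots>\lambda_d$. The stable equilibria of the ODE of algorithm (2) are exactly the matrices with $\mathbf w^i=\pm\sqrt{r_{j_i}}\,\phi_{j_i}$ for an admissible word. Under A1–A3, each has a neighborhood from which (2), started at any sufficiently large $k_n$, converges to it. Moreover:

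1. For $2\le p\le d$, the PCA word $(1,\dots,p)$ is admissible if and only if $\gamma>(\lambda_1-\lambda_p)/(2\lambda_1)$. It is the only admissible word if and only if $\gamma\ge(\lambda_1-\lambda_p)/(\lambda_1+\lambda_p)$.
2. If $q^2\ge(\lambda_1+\lambda_2)/(2\lambda_1)$ and $q^{p-1}\lambda_1<\lambda_2$, then no admissible word has letter counts that attain the minimum in (6).
3. If $q(\lambda_j+\lambda_l)>2\sqrt{\lambda_j\lambda_l}$ for all $j\ne l$, then there are at least $2^{\lfloor(p-p_0)/2\rfloor}$ admissible words, with $p_0$ independent of $p$.

### A. Analysis for Algorithm (1)

Steps 1–3 prove Theorem 1 by induction on the number of columns. Step 4 proves Theorem 2.

*Step 1: Reduction to One Column:* The first $i-1$ columns evolve independently of the others. Fix a start for them from which they approach $\mathcal G_{i-1}$. For $i=1$ there is nothing to fix. Let $\hat M_k$ be the value of $M_{i-1}$ at time $k$, and let $C_k=A^{-1/2}A_kA^{-1/2}$. Then $\mathbf z_k=A^{1/2}\mathbf w_k^i$ obeys

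$$\mathbf z_{k+1}=\mathbf z_k+\eta_k\big(\hat M_kC_k\mathbf z_k-(\mathbf z_k^TC_k\mathbf z_k)\mathbf z_k\big).\tag{10}$$

Setting $C_k=I$ shows that greedy frames are equilibria of the ODE of (1).

Let $N_n$ be the matrix $M_{i-1}$ of a point of $\mathcal G_{i-1}$ nearest to the first $i-1$ columns at time $k_n$. By P2,

$$\max_{k_n\le k\le k_{n+1}}\|\hat M_k-N_n\|\to0,$$

and hence $\|N_{n+1}-N_n\|\to0$. All the $N_n$ have the same spectrum. Let $\mu=\mu_i$ be its largest value and $\mu'$ the next distinct value, with $\mu'=0$ if there is none. Put $\beta=e^{\mu-\mu'}>1$. The projection $\Pi_n$ onto the leading eigenspace is a fixed polynomial in $N_n$, so $\|\Pi_{n+1}-\Pi_n\|\to0$.

Let $\Psi_n$ be the polynomial map that takes $\mathbf z_{k_n}$ to $\mathbf z_{k_{n+1}}$. The time-one map of $\dot{\mathbf z}=N_n\mathbf z-\|\mathbf z\|^2\mathbf z$ is

$$\psi_n(\mathbf z)=\Big(1+2\int_0^1\|e^{tN_n}\mathbf z\|^2dt\Big)^{-1/2}e^{N_n}\mathbf z.\tag{11}$$

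Apply P2 to (10) together with its variational equation, taking $a_k=(\hat M_kC_k,C_k)$ and $\bar a_n=(N_n,I)$. This shows that $\Psi_n-\psi_n\to0$ in $C^1$ on every ball. Both maps fix the origin, so on every ball

$$\|\Psi_n(\mathbf z)-\psi_n(\mathbf z)\|\le o(1)\|\mathbf z\|.\tag{12}$$

*Step 2: A Dichotomy:* The sequence $\mathbf x_n=\mathbf z_{k_n}$ is bounded by P1. Let $u_n=\|\Pi_n\mathbf x_n\|$ and $v_n=\|(I-\Pi_n)\mathbf x_n\|$. Let $s_n$ be the scalar factor in (11) at $\mathbf x_n$, which is bounded away from zero. By (12),

$$u_{n+1}=s_ne^{\mu}u_n+o(\|\mathbf x_n\|),\qquad v_{n+1}\le s_ne^{\mu'}v_n+o(\|\mathbf x_n\|).\tag{13}$$

Suppose first that, for some $T>0$, we have $u_n>0$ and $v_n/u_n\le T$ infinitely often. At every sufficiently large such $n$, (13) gives

$$v_{n+1}/u_{n+1}\le\beta^{-1}v_n/u_n+o(1)\le T.$$

The bound therefore persists, and $v_n/u_n\to0$. Now (11) and (13) give

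$$u_{n+1}^{-2}=(1+o(1))\big(e^{-2\mu}u_n^{-2}+(1-e^{-2\mu})/\mu\big),$$

so $u_n^2\to\mu$. Thus the first $i$ columns approach $\mathcal G_i$ at the times $k_n$, and by P2 at all times.

Otherwise $u_n\to0$, and we call the orbit *trapped*. On $\ker\Pi_n$, the ODE gives $\dot y\le2y(\mu'-y)$ for $y=\|\mathbf z\|^2$. Hence $\|\mathbf x_{n+1}\|^2\le\chi(\|\mathbf x_n\|^2)+o(1)$, where $\chi$ is the time-one map of $\dot y=2y(\mu'-y)$. This map is continuous and increasing, and $\chi(y)<y$ for $y>\mu'$. It follows that $\limsup\|\mathbf x_n\|^2\le\mu'$. A trapped orbit therefore satisfies

$$\operatorname{dist}(\mathbf x_n,K_n)\to0,\qquad K_n=\{\mathbf z\in\ker\Pi_n:\|\mathbf z\|^2\le\mu'\}.\tag{14}$$

*Step 3: Trapped Starts Form a Null Set:* The set $K_n$ is convex and forward invariant for the ODE. On it, the Jacobian $N_n-\|\mathbf z\|^2I-2\mathbf z\mathbf z^T$ is symmetric and commutes with $\Pi_n$. It equals $(\mu-\|\mathbf z\|^2)I$ on the range of $\Pi_n$, and is at most $(\mu'-\|\mathbf z\|^2)I$ on the kernel. Consequently, for $\mathbf z\in K_n$,

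$$D\psi_n(\mathbf z)=a\Pi_n+Q,\qquad\beta\le a\le e^\mu,\quad\Pi_nQ=Q\Pi_n=0,\quad\|Q\|\le a/\beta.\tag{15}$$

An average of such matrices has the same form.

Let two points lie within $\varepsilon$ of $K_n$, and let $\Delta$ be their difference. Integrate $D\Psi_n$ along the segment between them. Their images then differ by $\Delta'=(a\Pi_n+Q+E)\Delta$, with $a,Q$ as in (15) and $\|E\|\le C\varepsilon+o(1)$. We can thus fix $\varepsilon>0$ and $n_*$ such that, for $n\ge n_*$,

$$\|\Pi_n\Delta\|\ge\|(I-\Pi_n)\Delta\|\ \Longrightarrow\ \|\Pi_{n+1}\Delta'\|\ge\max\big\{\sqrt\beta\,\|\Pi_n\Delta\|,\ \|(I-\Pi_{n+1})\Delta'\|\big\}.\tag{16}$$

For $m\ge n_*$, let $S_m$ be the set of points $\mathbf x_m$ whose orbits stay within $\varepsilon$ of $K_n$ for all $n\ge m$. If two distinct points of $S_m$ satisfied the hypothesis of (16), their orbits would separate without bound, which is impossible. Hence $S_m$ lies on a Lipschitz graph over the proper subspace $\ker\Pi_m$, and is null.

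The map $\mathbf z_0\mapsto\mathbf z_{k_m}$ is polynomial and fixes the origin. Its derivative there is a product of matrices similar to

$$I+\eta_k\Big(I-\gamma\sum_{h<i}\mathbf w_k^h\mathbf w_k^{hT}\Big)A_k .$$

These are invertible, because the second term has norm at most $\eta_kcL<1$. The map is therefore a local diffeomorphism outside the zero set of a nonzero polynomial, and the preimage of $S_m$ is null. This way of pulling back a null set is familiar from [5], [9].

By (14), every trapped orbit meets some $S_m$. Fubini's theorem now completes the induction. If there are no ties, $\mathcal G_p$ is finite and $W_{k+1}-W_k\to0$, so $W_k$ converges. This proves Theorem 1. □

*Step 4: Optimality of the Limit:* For any allocation,

$$\sum_jq^{n_j}\lambda_j=\operatorname{tr}A-\gamma\sum_j\sum_{m<n_j}q^m\lambda_j\ge\operatorname{tr}A-\gamma\sum_{i\le p}\mu_i=\operatorname{tr}M_p,$$

with equality for $n_j=n_j(p)$. This proves (6). The choice $D_j=\rho_j$ is feasible in (5), which gives the lower bound in (7).

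Let $\mathcal S=\{j:\lambda_j\ge q\mu_p\}$. By (3), $\rho_j\in[q\mu_p,\mu_p]$ on $\mathcal S$, and $\rho_j=\lambda_j$ elsewhere. Let $\bar\rho$ be the geometric mean of the $\rho_j$ on $\mathcal S$. The function $x-\bar\rho\ln x$ decreases to its minimum at $\bar\rho$, and $\lambda_j<\bar\rho$ for $j\notin\mathcal S$. Every feasible point of (5) therefore satisfies

$$\sum_j(D_j-\bar\rho\ln D_j)\ge|\mathcal S|(\bar\rho-\bar\rho\ln\bar\rho)+\sum_{j\notin\mathcal S}(\lambda_j-\bar\rho\ln\lambda_j).$$

The logarithms cancel, since $\prod D_j=\prod\rho_j$. Hence $\mathcal D(R)\ge|\mathcal S|\bar\rho+\sum_{j\notin\mathcal S}\rho_j$.

Hoeffding's lemma [7] states that $Ee^{X}\le e^{EX+\ell^2/8}$ if $X$ lies in an interval of length $\ell$. Taking $X=\ln\rho_j$ with $j$ uniform on $\mathcal S$ gives $\sum_{\mathcal S}\rho_j\le e^{(\ln q)^2/8}|\mathcal S|\bar\rho$. This proves (7).

Next, (3) gives $\min(\lambda_j,q\mu_p)\le\rho_j\le\min(\lambda_j,\mu_p)$. Since $\prod\min(\lambda_j,\theta)=\prod\rho_j$, we have $\theta\in[q\mu_p,\mu_p]$. Let $V$ be the span of the $\phi_j$ with $\lambda_j\ge\mu_p$. By induction, every $\mathbf z^i$ lies in $V$, and the eigenvalues of $M_p$ on $V$ lie in $[q\mu_p,\mu_p]$.

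On $V$, the matrix in (8) equals $A^{-1/2}(\theta I-M_p)A^{-1/2}$, whose norm is at most $\gamma$. On $V^\perp$, we have $WW^T=0$ and $(1-\theta/\lambda_j)_+\le\gamma$. This proves Theorem 2. □

### B. Analysis for Algorithm (2)

*Step 1: Stable Equilibria:* The Jacobian of the ODE is block triangular, so stability can be tested one column at a time. Suppose that the first $i-1$ columns have the stated form. Then $I-\gamma\sum_{h<i}\mathbf w^h\mathbf w^{hT}=\sum_lr_l\phi_l\phi_l^T$, and the coordinates $w_l=\phi_l^T\mathbf w^i$ satisfy

$$\dot w_l=\Big(2r_l\lambda_l-\sum_m(\lambda_l+\lambda_m)w_m^2\Big)w_l.\tag{17}$$

The Jacobian of (17) is symmetric, and the origin is unstable. At an equilibrium with $w_jw_l\ne0$, $j\ne l$, the corresponding principal minor is $-4w_j^2w_l^2(\lambda_j-\lambda_l)^2<0$, which excludes stability.

The remaining equilibria are $\pm\sqrt{r_j}\,\phi_j$. Their eigenvalues are $-4r_j\lambda_j$ and $2r_l\lambda_l-r_j(\lambda_j+\lambda_l)$, $l\ne j$, which gives (9). Such a column replaces $r_j$ by $qr_j$, and the induction continues.

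In a suitable norm, the time-one map contracts a small ball about a stable equilibrium. By P2, the block maps of (2) converge to it uniformly on this ball. They therefore eventually preserve the ball, and their orbits converge to its center. By P2 again, so do the iterates within the blocks.

*Step 2: Admissible Words:* For the PCA word, the strongest condition in (9) is $\lambda_1+\lambda_p>2q\lambda_1$. After the prefix $(1,\dots,i-1)$, a letter $j>i$ violates (9) with $l=i$. A letter $j<i$ requires $q>2\lambda_i/(\lambda_j+\lambda_i)$, and for $j=1$ this also suffices. The weakest of these requirements has $j=1$ and $i=p$. This proves assertion 1.

Every admissible word begins with 1. Let $n_l$ be its letter counts and $\tilde\rho_l=q^{n_l}\lambda_l$. Applying (9) at the last occurrence of 1 gives

$$\tilde\rho_1>\frac{2q\lambda_1}{\lambda_1+\lambda_2}\,\tilde\rho_2 .$$

Under the hypotheses of assertion 2, this implies $\tilde\rho_1>\tilde\rho_2/q$. If $n_2\ge1$, moving one unit from index 2 to index 1 lowers the sum in (6). If $n_2=0$, the sum is lowered by moving a unit to index 2, from an index $l>2$ if one is used, and from index 1 otherwise. This proves assertion 2.

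Finally, give each letter the score $r_l\sqrt{\lambda_l}$. Under the hypothesis of assertion 3, any letter whose score is at least $q$ times the largest satisfies (9). After some number $p_0$ of repetitions of the letter 1, the two largest scores are within a factor $q$ of each other. These two letters can then be appended in either order, after which the two largest scores are again within a factor $q$. Repeating this choice proves assertion 3, and Theorem 3. □

## IV. Asymptotic Mean Squared Errors

We return to algorithm (1). Assume distinct eigenvalues and no ties. Let the $A_k$ be independent and identically distributed with mean $A$, and let $W_0$ be independent of them, with a density on $\{\|W\|^2\le c\}$. Let A1 and A2 hold with $\eta_k=\delta(k+k_*)^{-\alpha}$, $1/2<\alpha<1$.

Put $\sigma_{jl}^2=E[(\phi_j^TA_k\phi_l)^2]$ for $j\ne l$. This equals $\lambda_j\lambda_l$ when $A_k=\mathbf x_k\mathbf x_k^T$ and $\mathbf x_k$ has Gaussian fourth moments.

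We define $\mathrm{AMSE}_i$ as the mean squared norm under the limit law of $\eta_k^{-1/2}(\mathbf w_k^i-\mathbf w_\infty^i)$. We define $\mathrm{AMSE}_P$ in the same way for the filter $P_k=\gamma W_kW_k^T$, using the Frobenius norm.

*Theorem 4:* Conditionally on $W_\infty$, the error $\eta_k^{-1/2}(W_k-W_\infty)$ is asymptotically Gaussian with mean zero. With $j=j(i)$,

$$\mathrm{AMSE}_i=\|\mathbf w_\infty^i\|^2\sum_{l\ne j}\frac{\sigma_{jl}^2}{2\lambda_l}\left(\frac{\lambda_j}{|\lambda_j-\lambda_l|}-(1-\gamma)^{n_l(i-1)}\right).\tag{18}$$

If $d_p$ distinct eigenvectors occur in (4), then

$$\mathrm{AMSE}_P\le2d_pL+2\gamma^2\sum_{j\le d_p}\sum_{l>j}\frac{\sigma_{jl}^2}{\lambda_j-\lambda_l}.\tag{19}$$

The differences $\mu_i-r_l(i-1)\lambda_l$ govern the stability of the limit, and they tend to zero near a tie between different eigenvectors. Nevertheless, they do not appear in (18). In (19), even the gaps of $A$ enter only with the factor $\gamma^2$.

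Formula (18) is not the continuation of [1, eq. (25)], which would diverge at the PCA threshold. That formula omits the errors that a column inherits from earlier columns, and these errors cancel the divergence.

*Step 1: Linearization:* We use a standard localization argument (compare [14]), and give it here because our noise covariance is singular. Write (1) as $W_{k+1}=W_k+\eta_kH(W_k,A_k)$. Fix a limit $W_*$ of positive probability, and let $J$ be the Jacobian of $H(\cdot,A)$ there. Step 2 shows that $J$ is stable. The error $\mathbf e_k=W_k-W_*$ satisfies

$$\mathbf e_{k+1}=(I+\eta_kJ)\mathbf e_k+\eta_k\big(H(W_*,A_k)+\zeta_k+O(\|\mathbf e_k\|^2)\big),$$

where $\zeta_k$ is a martingale difference of size $O(\|\mathbf e_k\|)$.

Choose a Euclidean norm and $a>0$ such that $\|I+\eta J\|\le1-2a\eta$ for small $\eta$. Choose $\varepsilon$ such that the quadratic remainder is at most $a\|\mathbf e\|$ for $\|\mathbf e\|\le\varepsilon$. For a fixed large $m$, let $1_k$ indicate that $\|\mathbf e_m\|,\dots,\|\mathbf e_k\|\le\varepsilon$. Then

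$$E[1_{k+1}\|\mathbf e_{k+1}\|^2]\le(1-a\eta_k)E[1_k\|\mathbf e_k\|^2]+C\eta_k^2 .$$

Since $\eta_k/\eta_{k+1}=1+o(\eta_k)$, we get $E[1_k\|\mathbf e_k\|^2]=O(\eta_k)$. In the same way, the responses of the linear recursion to $\mathbf e_m$, to $1_k\zeta_k$, and to $1_kO(\|\mathbf e_k\|^2)$ are all $O(\eta_k)$ in mean.

The response to $H(W_*,A_k)$ is a sum of independent centered terms, each of size $O(\eta_k)$. Its covariance is $\eta_k(\Sigma+o(1))$, where

$$J\Sigma+\Sigma J^T+\operatorname{Cov}H(W_*,A_0)=0.\tag{20}$$

After division by $\sqrt{\eta_k}$, it tends to $N(0,\Sigma)$ by Lindeberg's theorem. Any fixed finite set of its terms is negligible, so this limit persists under conditioning on any event of positive probability. As $m\to\infty$, the events $\{W_k\to W_*,\ 1_k=1\text{ for all }k\ge m\}$ exhaust $\{W_k\to W_*\}$. This proves asymptotic normality.

Equation (20) describes the stationary covariance of the linearized ODE driven by white noise, which we now compute.

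*Step 2: Decomposition into Planes:* Write $\mathbf w^i=c_i\phi_j+\sum_le^i_l\phi_l$, where $j=j(i)$ and $c_i^2=r_j(i-1)$. Abbreviate $r_l=r_l(i-1)$. The linearized equations are

$$\dot e^i_j=-2\mu_ie^i_j-2\gamma c_i\lambda_j\sum_{h<i,\,j(h)=j}c_he^h_j,\tag{21}$$

and, for $l\ne j$,

$$\dot e^i_l=-(\mu_i-r_l\lambda_l)e^i_l-\gamma c_i\lambda_j\Big(\sum_{h<i,\,j(h)=j}c_he^h_l+\sum_{h<i,\,j(h)=l}c_he^h_j\Big)+c_ir_l\xi_{jl}.\tag{22}$$

Here $\xi_{jl}=\xi_{lj}$ has intensity $\sigma_{jl}^2$. The system is triangular with negative diagonal, so $J$ is stable. Equations (21) contain no noise, so their variances vanish. Equations (22) split into one system for each pair of indices.

Fix $j<l$ with $j\le d_p$, and put $g=\lambda_j-\lambda_l$ and $\Lambda=\lambda_j\lambda_l$. List the columns assigned to $j$ or $l$ in their order, as $n=1,\dots,t$. If the $n$th of them is column $i$, let $o$ be the member of $\{j,l\}$ other than $j(i)$, and put

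$$\nu_n=\mu_i,\qquad b_n=r_o(i-1)\lambda_o,\qquad x_n=\lambda_oe^i_o/c_i,\qquad y_n=\gamma\sum_{m\le n}\nu_mx_m .$$

Then (22) becomes

$$\dot x_n=-(\nu_n-b_n)x_n-y_{n-1}+b_n\xi_{jl}.\tag{23}$$

The greedy ordering gives

$$(\nu_1,b_1)=(\lambda_j,\lambda_l),\qquad\{\nu_{n+1},b_{n+1}\}=\{q\nu_n,b_n\},\qquad\nu_n>b_n.\tag{24}$$

*Step 3: The All-Pass Identity:* Let $X_n(s)$ and $Y_n(s)$ be the transfer functions from $\xi_{jl}$ to $x_n$ and $y_n$, and put $F_n=X_n+\frac12$. From (23),

$$(s+\nu_n-b_n)F_n=\tfrac12(s+\nu_n+b_n)-Y_{n-1}.\tag{25}$$

Subtracting $\gamma\nu_nF_n$ from both sides gives

$$(s+q\nu_n-b_n)F_n=\tfrac12(s+q\nu_n+b_n)-Y_n.\tag{26}$$

By (24), the right side of (26) is the right side of (25) for $n+1$. Hence

$$F_{n+1}=\frac{s+q\nu_n-b_n}{s+|q\nu_n-b_n|}\,F_n,\qquad F_1=\frac{s+\lambda_j+\lambda_l}{2(s+g)}.$$

Each multiplier has modulus one on the imaginary axis. Thus, at $s=\mathrm i\omega$ and for every $n$,

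$$|F_n|^2=\frac14+\frac{\Lambda}{\omega^2+g^2},\qquad\text{that is,}\qquad|X_n|^2=\frac{\Lambda}{\omega^2+g^2}-\operatorname{Re}X_n.\tag{27}$$

Write $\langle f\rangle=\frac1{2\pi}\int_{-\infty}^\infty f\,d\omega$. If $T$ is a stable real rational function with $T(s)=a/s+O(s^{-2})$, closing the contour on the right gives $\langle\operatorname{Re}T\rangle=a/2$. Since $X_n=b_n/s+O(s^{-2})$,

$$\operatorname{Var}x_n=\sigma_{jl}^2\langle|X_n|^2\rangle=\tfrac12\sigma_{jl}^2(\Lambda/g-b_n).$$

Multiplying by $c_i^2/\lambda_o^2$ and summing over the pairs that contain $j(i)$ proves (18).

*Step 4: Computation of the Filter Error:* To first order, the error in $\phi_j^TP_k\phi_l$ is $y_t/\Lambda$. Diagonal entries, and entries with both indices above $d_p$, have zero asymptotic variance.

Put $S=\rho_j+\rho_l$. By (24), the following sums telescope:

$$\gamma\sum_{m\le n}\nu_mb_m=\Lambda-q\nu_nb_n,\qquad\gamma\sum_{m\le t}\nu_m=\lambda_j+\lambda_l-S.$$

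With (23), they give $X_n=b_n/s+(b_n^2-\Lambda)/s^2+O(s^{-3})$. Hence $Y_t=a_1/s+a_2/s^2+O(s^{-3})$, where

$$a_1=\Lambda-\rho_j\rho_l,\qquad a_2=\gamma\sum_n\nu_nb_n^2-\Lambda(\lambda_j+\lambda_l-S).$$

Taking squared moduli in (26) with $n=t$, and using (27), we obtain

$$|Y_t|^2=\operatorname{Re}\big[(S-s)Y_t+a_1\big]+\Lambda\,\frac{(\rho_j-\rho_l)^2-g^2}{\omega^2+g^2}.$$

The bracket is $(Sa_1-a_2)/s+O(s^{-2})$. Integration gives the exact value

$$\operatorname{Var}\frac{y_t}{\Lambda}=\sigma_{jl}^2\left(\frac1{\lambda_j}+\frac{(\rho_j-\rho_l)^2}{2\Lambda g}-\frac{S\rho_j\rho_l+\gamma\sum_n\nu_nb_n^2}{2\Lambda^2}\right).\tag{28}$$

If $l\le d_p$, then (3) gives $|\rho_j-\rho_l|\le\gamma\mu_p\le\gamma\lambda_l$. Hence (28) is at most $\sigma_{jl}^2(1/\lambda_j+\gamma^2/g)$.

If $l>d_p$, all the multipliers in Step 3 equal one, so $X_n=\lambda_l/(s+g)$. The variance is then $\sigma_{jl}^2(1-\rho_j/\lambda_j)^2/(2g)$. By (3), $\rho_j\ge q\lambda_l$, so $1-\rho_j/\lambda_j\le g/\lambda_j+\gamma$, and the same bound follows.

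Finally, $\sum_{l\ne j}\sigma_{jl}^2\le E\|A_k\phi_j\|^2\le L\lambda_j$. Summing over both off-diagonal triangles proves (19), and Theorem 4. □

## V. Numerical Example

The covariance matrix used in [1] has leading eigenvalues 117.996, 55.644, 34.175, 20.589, and 7.873. Take $p=4$. Algorithm (1) has its PCA threshold at $\gamma\approx0.826$. For algorithm (2), other stable equilibria appear below $\gamma\approx0.703$, and the PCA solution loses stability at $\gamma\approx0.413$. Table I is computed from (4) and (9), without simulation.

**TABLE I.** Indices of the eigenvectors assigned to the four columns

| $\gamma$ | Limit of algorithm (1) | Stable equilibria of algorithm (2) |
|---|---|---|
| 0.90 | 1234 | 1234 |
| 0.75 | 1231 | 1234 |
| 0.50 | 1123 | 1213, 1231, 1234 |
| 0.25 | 1112 | 1121, 1123 |

For $\gamma=0.5$, for example, algorithm (1) converges to $[\pm\phi_1,\ \pm\phi_1/\sqrt2,\ \pm\phi_2,\ \pm\phi_3]$. For this $\gamma$, (7) places $\operatorname{tr}M_p$ within 6.2% of the distortion-rate function, for every $A$ and every $p$.

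## VI. Concluding Remarks

For $0<\gamma<1$, the weight in algorithm (1) sets the number of bits carried by a column. The algorithm allocates these bits optimally, and passes from PCA to reverse water-filling as $\gamma$ decreases at a fixed total rate. Its relative AMSE's remain bounded however many columns are used. The extra computation in algorithm (2) preserves PCA for smaller weights, but loses both the uniqueness and the optimality of the allocation.

These results are asymptotic in $k$. The decay rates in (22) can be arbitrarily small, so a bounded AMSE does not imply a short transient. We have not treated the AMSE for $\alpha=1$, and our convergence statement for algorithm (2) is local.

## References

[1] C. Chatterjee, V. P. Roychowdhury, and E. K. P. Chong, "On relative convergence properties of principal component analysis algorithms," *IEEE Trans. Neural Networks*, vol. 9, pp. 319–329, 1998.

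[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[3] J.-P. Delmas and F. Alberge, "Asymptotic performance analysis of subspace adaptive algorithms introduced in the neural network literature," *IEEE Trans. Signal Processing*, vol. 46, pp. 170–182, 1998.

[4] B. Fox, "Discrete optimization via marginal analysis," *Management Sci.*, vol. 13, pp. 210–216, 1966.

[5] W. Gao, Y. Li, and B. Lu, "Global convergence of triangularized orthogonalization-free method," arXiv:2110.06212, 2021.

[6] A. Gersho and R. M. Gray, *Vector Quantization and Signal Compression*. Kluwer, 1992.

[7] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[8] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[9] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, pp. 311–337, 2019.

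[10] T. K. Leen, "Dynamics of learning in feature discovery networks," Oregon Graduate Institute, Tech. Rep. CS/E 90-013, 1990.

[11] E. Liu, E. K. P. Chong, and L. L. Scharf, "Greedy adaptive compression in signal-plus-noise models," arXiv:1202.3913, 2012.

[12] E. Oja and J. Karhunen, "On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix," *J. Math. Anal. Applicat.*, vol. 106, pp. 69–84, 1985.

[13] C. Pehlevan and D. B. Chklovskii, "A normative theory of adaptive dimensionality reduction in neural networks," arXiv:1511.09426, 2015.

[14] M. Pelletier, "Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing," *Ann. Appl. Probab.*, vol. 8, pp. 10–44, 1998.

[15] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

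[16] T. D. Sanger, "Optimal unsupervised learning in a single-layer linear feedforward neural network," *Neural Networks*, vol. 2, pp. 459–473, 1989.

[17] L. Xu, "Least mean square error reconstruction principle for self-organizing neural-nets," *Neural Networks*, vol. 6, pp. 627–648, 1993.
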